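# Injective Banach Lattices and Duality in Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be an order-complete Banach lattice. All continuous convex operators from closed generating cones of Banach spaces into $F$ have proper Young–Fenchel transforms if and only if $F$ is injective in the isomorphic sense. These are also the lattices for which calmness characterizes the stability of $F$-valued convex programs with constraints in Banach lattices. A continuous convex operator $\ell^p_+\to\ell^q$ without a continuous affine minorant exists if and only if $1<q<\infty$, $p\le q$, and $(p,q)\ne(2,2)$.

## 1. Introduction

We determine the order-complete Banach lattices $F$ for which the basic existence theorems of convex duality survive when domains have no interior points.

Our starting point is Section 2 of Noll's paper [15], which builds on [14]. Under mild hypotheses, the Young–Fenchel transform $\phi^*$ of a convex operator is somewhere finite if $F$ has an order-unit. On the other hand,
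$$\phi:\ell^1_+\to\ell^2,\qquad \phi(x)=(-\sqrt{x_n})_{n=1}^\infty,$$
has $\phi^*\equiv\infty$, although it is continuous on a closed generating cone. (It is Hölder continuous, though not Lipschitz as stated in [15].) Noll also points to the lack of a vector-valued Brøndsted–Rockafellar Theorem.

Which property of $\ell^2$ is responsible for this example? The absence of an order-unit is not enough, for no such example takes its values in $\ell^1$. We prove that an example of this kind exists in $F$, on some cone $\ell^1_+(\Gamma)$, precisely when $F$ is not *injective* (Theorem 5). Injectivity also decides whether Gale's stability criterion [4] holds for $F$-valued programs with constraints in Banach lattices (Theorem 8). For continuous operators on closed generating domains, the Brøndsted–Rockafellar Theorem holds exactly when $F$ is lattice isomorphic to an $AL$-space (Theorem 9). If all closed convex domains are admitted, the order-unit becomes necessary (Theorem 10). Finally, we find all pairs $(\ell^p,\ell^q)$ which can replace $(\ell^1,\ell^2)$ in the example (Theorem 11). On the diagonal $p=q$, an example exists except for $p=1,2,\infty$.

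The classical theory of subgradients of convex operators works at interior points or under constraint qualifications; see [1, 7, 18, 19]. Henkel [6] has a Brøndsted–Rockafellar type result for a different notion of subdifferential. Injective lattices were studied in [5, 10, 11]; see [8] for later work. The closest use of infinite-valued sublinear operators known to us is Donner's work [3] on extending positive operators, including operators $L^p\to L^q$ with $q\le p$. Lemma 2 below is a variant of Strassen's disintegration theorem [17] (cf. [7]), and Section 7 borrows arguments from Maurey [13] and from Marcinkiewicz and Zygmund [12].

## 2. Young–Fenchel Transform

All spaces are real. Throughout, $E$ is a Banach space with closed unit ball $B_E$, and $F$ is an order-complete Banach lattice. Convex operators $\phi:E\to F\cup\{\infty\}$ have nonempty domain $D(\phi)$, and
$$\phi^*(f)=\sup_{x\in D(\phi)}(f(x)-\phi(x)),\qquad f\in\mathscr L(E,F).$$
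Thus $D(\phi^*)\neq\emptyset$ means that $\phi$ has a continuous affine minorant. If $\phi$ is positively homogeneous, then $f\in D(\phi^*)$ means $f\le\phi$. A *subgradient* at $x_0\in D(\phi)$ is an $f\in\mathscr L(E,F)$ with $f(x-x_0)\le\phi(x)-\phi(x_0)$ for all $x$.

We say that $\phi$ is *continuous on* $C$ if $D(\phi)=C$ and $\phi|C$ is norm continuous. A convex set $C$ is *generating* if $C-C$ is absorbing. It is *CS-closed* if it contains the sums of its convergent convex series, as all closed convex sets do.

We call $F$ *injective* if every positive operator from a closed sublattice of a Banach lattice $X$ into $F$ has a positive extension to $X$. The extension need not preserve the norm. Positive operators on Banach lattices are automatically continuous. By [11], $AL$-spaces and order-complete $AM$-spaces with unit are injective, even with preservation of the norm. Hence so are their $\ell^\infty$-sums.

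We use the algebraic Sandwich Theorem ([19]; [15, Theorem 5]): if $\Psi\le\Phi$ are a concave and a convex function on a vector space and $D(\Phi)-D(\Psi)$ is absorbing, then some affine function lies between them.

The following condition will replace interior points.

(B) There is a bounded set $A\subseteq D(\phi)$ such that $\phi(A)$ is norm bounded and $A-A$ is a neighborhood of $0$.

**Proposition 1.** *Suppose $\operatorname{Epi}(\phi)$ is CS-closed and $D(\phi)$ is generating. Then* (B) *holds, and $\|\phi(x)^-\|\le c(1+\|x\|)$ on $D(\phi)$ for some $c$.*

*Proof.* Let $A_n$ be the projection of $\operatorname{Epi}(\phi)\cap(nB_E\times nB_F)$ to $E$. Every convex series in $A_n$ converges to a point of $A_n$, and likewise for $A_n-A_n$. Since $E=\bigcup_n n(A_n-A_n)$, Baire's theorem gives $A=A_n$ and $\delta>0$ with $2\delta B_E\subseteq\overline{A-A}$. Successive approximation writes each $x\in\delta B_E$ as $\sum_{k\ge1}2^{-k}w_k$ with $w_k\in A-A$. So $\delta B_E\subseteq A-A$.

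We have $\|\phi^+\|\le n$ on $A$. Suppose $a_k\in A$ and $\|\phi(a_k)^-\|\ge4^k$. The point $a=\sum2^{-k}a_k\in A$ equals $2^{-k}a_k+(1-2^{-k})b_k$ with $b_k\in A$. Convexity gives $2^{-k}\|\phi(a_k)^-\|\le\|\phi(a)\|+n$, a contradiction. Hence $\|\phi\|\le N$ on $A$ for some $N$, which proves (B).

Fix $x_0\in A$. For $x\in D(\phi)$ write $x-x_0=r(a-b)$ with $a,b\in A$ and $r=\|x-x_0\|/\delta$. Then
$$z=\frac{x+rb}{1+r}=\frac{x_0+ra}{1+r}\in A,\qquad \phi(x)\ge(1+r)\phi(z)-r\phi(b).$$
Thus $\|\phi(x)^-\|\le(1+2r)N$. ∎

## 3. Support Mappings

Let $\mathbb B$ be the Boolean algebra of band projections of $F$, with unit $\mathbf 1$. Let $M$ be the $AL$-space of bounded finitely additive measures on $\mathbb B$. Upward directed norm bounded subsets of $M_+$ have suprema, which are their setwise limits. For $\mu\in F'_+$ define
$$J_\mu:F\to M,\qquad (J_\mu y)(\pi)=\mu(\pi y).$$
Since $\sup_{\rho\le\pi}\mu(\rho y)=\mu(\pi y^+)$, this is a lattice homomorphism with $\|J_\mu y\|=\mu(|y|)$.

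**Lemma 2.** *Let $D(\phi)$ be generating, let $\mu\in F'_+$, and let $\ell\le\mu\circ\phi$ be a real affine function. There is an affine $h:E\to M$ such that, for $x\in D(\phi)$,*
$$h(x)\le J_\mu\phi(x),\qquad\|J_\mu\phi(x)-h(x)\|\le\mu(\phi(x))-\ell(x).$$

*Proof.* After translations, $0\in D(\phi)$ and $\phi(0)=0$. Then $\ell=\ell_0-\varepsilon$ with $\ell_0$ linear and $\varepsilon\ge0$.

Consider the vector space of locally constant $E$-valued functions on the Stone space of $\mathbb B$. Its elements are $\xi=\sum_{i=1}^n\pi_i\otimes x_i$, where $(\pi_i)$ is a partition of $\mathbf 1$. Put
$$\Phi(\xi)=\sum_i\mu(\pi_i\phi(x_i))$$
if $\xi$ takes its values in $D(\phi)$, and $\Phi(\xi)=\infty$ otherwise. Put $\Psi(\mathbf 1\otimes x)=\ell(x)$, and $\Psi=-\infty$ off the constants. Then $\Phi$ is convex, $\Psi$ is concave, and $\Psi\le\Phi$.

Given $\xi$, choose $s>0$ and $a_i,b_i\in D(\phi)$ with $sx_i=a_i-b_i$, and let $b=n^{-1}\sum b_i$. Each $b+(s/n)x_i$ lies in $D(\phi)$, so $(s/n)\xi\in D(\Phi)-D(\Psi)$. The Sandwich Theorem therefore gives a linear $\Lambda$ and a constant $c$ with $\Psi\le\Lambda+c\le\Phi$. Necessarily $\Lambda(\mathbf 1\otimes x)=\ell_0(x)$ and $c\ge-\varepsilon$.

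Set $m_x(\pi)=\Lambda(\pi\otimes x)$. For all partitions and all $x_i\in D(\phi)$,
$$\sum_i\bigl(m_{x_i}-J_\mu\phi(x_i)\bigr)(\pi_i)\le\varepsilon.\tag{1}$$
Using the two values $x$ and $0$, we see that the additive function $m_x$ is bounded above, hence bounded, for $x\in D(\phi)$. As $D(\phi)$ spans $E$, the map $x\mapsto m_x$ is linear from $E$ into $M$.

By (1), all finite suprema of the measures $m_x-J_\mu\phi(x)$, $x\in D(\phi)$, have total mass at most $\varepsilon$. One of these measures is $0$. So they have a supremum $w\ge0$ with $w(\mathbf 1)\le\varepsilon$. Put $h(x)=m_x-w$. The measure $J_\mu\phi(x)-h(x)$ is positive, and its mass is at most $\mu(\phi(x))-\ell_0(x)+\varepsilon$. ∎

**Lemma 3.** *Let $\phi$ satisfy* (B) *and let $x_0\in D(\phi)$. Choose $R,N,\delta>0$ with $A\subseteq x_0+RB_E$, $\|\phi\|\le N$ on $A\cup\{x_0\}$, and $\delta B_E\subseteq A-A$. Suppose $\mu\in F'_+$, $\|\mu\|\le1$, $\varepsilon,\beta\ge0$, and*
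$$\mu(\phi(x_0)-\phi(x))\le\varepsilon+\beta\|x-x_0\|\qquad(x\in D(\phi)).$$
*Then $J_\mu\circ\phi$ has an affine minorant $h$ with $\|J_\mu\phi(x_0)-h(x_0)\|\le\varepsilon$, whose linear part has norm at most $2(3N+\varepsilon+\beta R)/\delta$.*

*Proof.* Choose an affine $\ell$ between $\mu(\phi(x_0))-\varepsilon-\beta\|\cdot-x_0\|$ and $\mu\circ\phi$, and apply Lemma 2. The estimate at $x_0$ follows. For $a\in A$,
$$\|h(a)\|\le\|J_\mu\phi(a)\|+\mu(\phi(a))-\ell(a)\le3N+\varepsilon+\beta R.$$
Taking differences bounds the linear part on $\delta B_E$. ∎

Let $Z$ be the $\ell^\infty$-sum of copies of $M$ indexed by the $\mu\in F'_+$ with $\|\mu\|\le1$. The map $J=(J_\mu):F\to Z$ is an isometric lattice embedding. If $F$ is injective, we fix a positive $P:Z\to F$ with $PJ=\mathrm{id}_F$.

**Theorem 4.** *Let $F$ be injective, let $\phi$ satisfy* (B), *and let $x_0\in D(\phi)$. Suppose $\varepsilon,\beta\ge0$ and*
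$$\|(\phi(x_0)-\phi(x))^+\|\le\varepsilon+\beta\|x-x_0\|\qquad(x\in D(\phi)).\tag{2}$$
*Then $\phi$ has a continuous affine minorant $h$ with $\|\phi(x_0)-h(x_0)\|\le\|P\|\varepsilon$. In particular, if $\varepsilon=0$, then $\phi$ has a subgradient at $x_0$.*

*Proof.* Lemma 3 applies to every index $\mu$, with bounds independent of $\mu$. The resulting maps $h_\mu$ form a continuous affine map $H:E\to Z$ with $H\le J\circ\phi$ and $\|J\phi(x_0)-H(x_0)\|\le\varepsilon$. Take $h=P\circ H$. ∎

## 4. Injectivity

We can now state the main result.

**Theorem 5.** *For an order-complete Banach lattice $F$, the following are equivalent.*

(a) *$F$ is injective.*

(b) *$D(\phi^*)\ne\emptyset$ for every $F$-valued convex operator on a Banach space which has CS-closed epigraph and generating domain.*

(c) *Every $F$-valued convex operator which is continuous on a closed generating subset of a Banach space satisfies*
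$$\phi(x)=\sup_{f\in D(\phi^*)}(f(x)-\phi^*(f))\qquad(x\in D(\phi)).$$

(d) *For every set $\Gamma$, every continuous superlinear $g:\ell^1_+(\Gamma)\to F_+$ is majorized by a continuous linear operator.*

The difficulty in proving that (d) implies (a) is that the superlinear operator naturally attached to an extension problem need not be continuous. We obtain continuity by adding variables, and then remove the error they cause by iteration.

Let $(t_i)_{i\in I}$ be finitely supported vectors of norm one in $\ell^1_+(\Gamma)$. Call a family $(y_i)_{i\in I}$ in $F_+$ *$c$-bounded* if
$$\Bigl\|\sup_{k\le n}\sum_i\alpha_i^ky_i\Bigr\|\le c\|t\|$$
whenever $t\in\ell^1_+(\Gamma)$ and $\alpha^1,\dots,\alpha^n$ are finitely supported nonnegative families with $\sum_i\alpha_i^kt_i\le t$ for each $k$. Note that $\|\sum_i\alpha_it_i\|=\sum_i\alpha_i$ for nonnegative $\alpha$. Let $\Delta$ be the set of nonempty finite subsets of $I$, and let $e_H$ denote the unit vectors of $\ell^1(\Delta)$.

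**Lemma 6.** *Let $(y_i)$ be $c$-bounded and let $N>0$. There is a continuous superlinear $g:\ell^1_+(\Gamma)\times\ell^1_+(\Delta)\to F_+$ such that*
$$\|g(t,s)\|\le c\|t\|,\qquad g(t_i,e_H/N)\ge y_i\quad(i\in H\in\Delta).$$

*Proof.* Fix a finite set $\mathscr F\subseteq\Delta$. Call a nonnegative array $\alpha=(\alpha_{H,i})_{H\in\mathscr F,\,i\in H}$ admissible for $(t,s)$ if
$$\sum_{H,i}\alpha_{H,i}t_i\le t,\qquad\frac1N\sum_{i\in H}\alpha_{H,i}\le s_H\quad(H\in\mathscr F).$$
Put $y(\alpha)=\sum_{H,i}\alpha_{H,i}y_i$, and let $g_{\mathscr F}(t,s)$ be the supremum of $y(\alpha)$ over the admissible arrays. These arrays form a polytope, so the supremum may be taken over finitely many vertices. Hence $\|g_{\mathscr F}(t,s)\|\le c\|t\|$. Admissible arrays can be added and scaled, so $g_{\mathscr F}$ is superlinear.

Each constraint has nonnegative coefficients and has a coordinate of $(t,s)$ on its right side. Let $1/\kappa$ be the least nonzero coefficient. Suppose $\alpha$ is admissible for $(t,s)$ and $\|t-t'\|+\|s-s'\|\le\eta$. Then the array with entries $(\alpha_{H,i}-\kappa\eta)^+$ is admissible for $(t',s')$, since each left side either becomes zero or drops by at least $\eta$. Therefore
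$$|g_{\mathscr F}(t,s)-g_{\mathscr F}(t',s')|\le\kappa\eta\sum_{H\in\mathscr F}\sum_{i\in H}y_i,$$
and $g_{\mathscr F}$ is continuous.

Now let $\mathscr G\supseteq\mathscr F$ be finite, and put $\sigma=N\sum_{H\notin\mathscr F}s_H$. Split an admissible array for $\mathscr G$ into its part $\alpha'$ on $\mathscr F$ and the remainder $\alpha''$. We have $y(\alpha')\le g_{\mathscr F}(t,s)$. The vector $\sum\alpha''_{H,i}t_i$ is at most $t$ and has norm at most $\sigma$. So it is at most $(\min(t_\gamma,\sigma))_\gamma$. Applying $c$-boundedness to the remainders of the vertices, we obtain $g_{\mathscr G}\ge g_{\mathscr F}$ and
$$\|g_{\mathscr G}(t,s)-g_{\mathscr F}(t,s)\|\le r_{\mathscr F}(t,s):=c\sum_{\gamma\in\Gamma}\min\Bigl(t_\gamma,\;N\sum_{H\notin\mathscr F}s_H\Bigr).$$
By dominated convergence, $r_{\mathscr F}$ is continuous and tends pointwise to $0$ as $\mathscr F$ increases.

Thus the net $(g_{\mathscr F})$ converges pointwise in norm to a superlinear $g$ with $\|g-g_{\mathscr F}\|\le r_{\mathscr F}$. At any point $z_0$,
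$$\limsup_{z\to z_0}\|g(z)-g(z_0)\|\le2r_{\mathscr F}(z_0)$$
for every $\mathscr F$, so $g$ is continuous. The array whose only nonzero entry is $\alpha_{H,i}=1$ gives $g(t_i,e_H/N)\ge y_i$. ∎

**Lemma 7.** *Suppose* (d) *holds. For every $c$-bounded family $(y_i)$ there is a positive $T\in\mathscr L(\ell^1(\Gamma),F)$ with $Tt_i\ge y_i$ for all $i$.*

*Proof.* There is a constant $K>0$ such that every $g$ as in (d) with $\|g(t)\|\le c\|t\|$ has a linear majorant of norm at most $Kc$. Otherwise, by scaling, there would be operators $g_n$ on $\ell^1_+(\Gamma_n)$ with $\|g_n(t)\|\le2^{-n}\|t\|$ and no majorant of norm at most $n$. Then $\sum_ng_n(t|\Gamma_n)$, defined over the disjoint union of the $\Gamma_n$, would contradict (d).

Apply Lemma 6 with $N=2K$. We obtain positive operators $T_0$ and $U$, of norm at most $Kc$, such that $g(t,s)\le T_0t+Us$. Put $y_i^1=(y_i-T_0t_i)^+$. Then
$$y_i^1\le Ue_H/N\quad(i\in H),\qquad\|Ue_H/N\|\le c/2.$$
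The family $(y_i^1)$ is $c/2$-bounded. Indeed, given $\alpha^1,\dots,\alpha^n$ and $t$ as in the definition, choose $H$ containing their supports. Since $\sum_i\alpha_i^k\le\|t\|$, every sum $\sum_i\alpha_i^ky_i^1$ is at most $\|t\|\,Ue_H/N$.

Iterating, we obtain positive $T_n$ with $\|T_n\|\le2^{-n}Kc$ and $2^{-n}c$-bounded families $(y_i^n)$ such that
$$y_i\le(T_0+\dots+T_{n-1})t_i+y_i^n.$$
As $\|y_i^n\|\le2^{-n}c$, the operator $T=\sum T_n$ is as required. ∎

*Proof of Theorem 5.* Assume (a). In the situation of (b), Proposition 1 gives (B), and also (2) for suitable $\varepsilon,\beta$. So Theorem 4 proves (b).

In the situation of (c), the epigraph is closed, so (B) holds again. Given $x_0\in D(\phi)$ and $\varepsilon>0$, choose $\eta>0$ such that $\|\phi(x)-\phi(x_0)\|\le\varepsilon$ on $D(\phi)\cap(x_0+\eta B_E)$. Convexity along rays from $x_0$ gives (2) with $\beta=\varepsilon/\eta$. If $f$ is the linear part of the minorant $h$ from Theorem 4, then
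$$h(x_0)\le f(x_0)-\phi^*(f)\le\phi(x_0).$$
Letting $\varepsilon\to0$ proves (c). Each of (b) and (c) implies (d), on taking $\phi=-g$.

Assume (d). Let $X_0$ be a closed sublattice of a Banach lattice $X$, and let $S:X_0\to F$ be positive. Let $\Gamma$ be the set of positive unit vectors of $X$, and define $Q:\ell^1(\Gamma)\to X$ by $Qt=\sum_\gamma t_\gamma\gamma$. Let $I$ consist of all pairs $i=(t_i,x_i)$ such that $t_i\ge0$ is finitely supported of norm one, $x_i\in X_0$, and $0\le x_i\le Qt_i$.

The family $y_i=Sx_i$ is $\|S\|$-bounded. For if $\sum_i\alpha_i^kt_i\le t$ for $k\le n$, then $x=\sup_k\sum_i\alpha_i^kx_i$ lies in $X_0$, and
$$0\le x\le Qt,\qquad 0\le\sup_k\sum_i\alpha_i^ky_i\le Sx.$$
Take $T$ from Lemma 7. If $t\ge0$ is finitely supported, $x\in X_0$, and $x\le Qt$, then $x^+\le Qt$ and hence $Sx\le Sx^+\le Tt$. Consequently
$$\rho(z)=\inf\{Tt: t\ge0\text{ finitely supported},\ Qt\ge z\}$$
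defines a sublinear operator $X\to F_+$ which majorizes $S$ on $X_0$. By the Hahn–Banach–Kantorovich Theorem, $S$ has a linear extension $\tilde S\le\rho$. Since $\rho(z)=0$ for $z\le0$, the extension is positive. This proves (a). ∎

## 5. Stability for $(\mathrm P)_L$

Let $G$ be a Banach lattice, and let $\phi:E\to F\cup\{\infty\}$ and $\chi:E\to G\cup\{\infty\}$ be convex. With $x$ ranging over $D(\phi)\cap D(\chi)$, consider the program

$(\mathrm P)_L$ minimize $\phi(x)$ subject to $\chi(x)\le0$.

Put $v(y)=\inf\{\phi(x):\chi(x)\le y\}$, and assume $v(0)\in F$. The dual program is to maximize $\inf_x(\phi(x)+f(\chi(x)))$ over the positive $f\in\mathscr L(G,F)$. As in [15], $(\mathrm P)_L$ is *stable* if this infimum equals $v(0)$ for some such $f$.

For real-valued programs, stability amounts to bounded steepness, or calmness, of $v$ (cf. [4]). In our setting this condition reads

$(\mathrm C)_L$ There is $\beta$ such that $v(y)\in F$ and $\|v(0)-v(y)\|\le\beta\|y\|$ for all $y\in G_+$.

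**Theorem 8.** *Stability implies $(\mathrm C)_L$. If $F$ is injective, then $(\mathrm C)_L$ implies stability. If $F$ is not injective, there is a program satisfying $(\mathrm C)_L$ whose dual objective is identically $-\infty$. In this program $E=G=\ell^1(\Gamma)$, $\chi$ is the identity, and $\phi$ is continuous on $\ell^1_+(\Gamma)$.*

*Proof.* If $f$ witnesses stability, then $v(0)-f(y)\le v(y)\le v(0)$ for $y\ge0$. This gives $(\mathrm C)_L$.

Suppose $F$ is injective and $(\mathrm C)_L$ holds. Since $v(y)\ge v(y^+)$, the value function is a convex operator $G\to F\cup\{\infty\}$ with
$$\|(v(0)-v(y))^+\|\le\beta\|y\|\qquad(y\in D(v)).$$
It satisfies (B) with $A=B_G\cap G_+$. Theorem 4 provides a subgradient $-f$ of $v$ at $0$. For $y\ge0$ we have $f(y)\ge v(0)-v(y)\ge0$. Moreover,
$$\phi(x)+f(\chi(x))\ge v(\chi(x))+f(\chi(x))\ge v(0).$$
The infimum of the left side is at most $v(0)$ because $f\ge0$. So the program is stable.

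If $F$ is not injective, choose $g$ violating Theorem 5(d), and let $\phi=-g$ and $\chi=\mathrm{id}$. A nonnegative superlinear operator is increasing, so $v(y)=-g(y)$ for $y\ge0$. Homogeneity and continuity at $0$ give $(\mathrm C)_L$. If $\inf_{x\ge0}(f(x)-g(x))$ were finite, homogeneity would force $f\ge g$, which is impossible. ∎

*Remark.* For injective $F$ the criterion is necessary as well as sufficient. It requires no continuity of $\phi$ or $\chi$, no interior points in $G_+$, and no absorption condition such as $(\mathrm R)_L$ in [15].

## 6. Subgradients and Order-Units

Asking for subgradients, or admitting more domains, leads to two smaller classes of lattices.

**Theorem 9.** *The following are equivalent.*

(a) *$F$ is lattice isomorphic to an $AL$-space.*

(b) *Every $F$-valued convex operator which is continuous on a closed generating subset of a Banach space has subgradients at a dense set of points of its domain.*

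(c) *Every continuous convex $\phi:\ell^1_+\to F$ has a subgradient somewhere.*

*Proof.* Assume (a). After renorming, $\|y\|=\mu(|y|)$ for some $\mu\in F'_+$. Then $J_\mu$ is an isometric lattice embedding, and injectivity gives it a positive left inverse $P_\mu$.

Let $\phi$ be as in (b). It satisfies (B) by Proposition 1. The function $\mu\circ\phi$ is convex and lower semicontinuous on $E$, so by [2] it has subgradients at a dense set of points $x_0\in D(\phi)$. At each such point Lemma 3 applies with $\varepsilon=0$. Then $P_\mu\circ h$ is a continuous affine minorant of $\phi$ which agrees with it at $x_0$. So (b) holds, and (b) implies (c).

Suppose (a) fails. No constant $c$ satisfies $\sum\|y_i\|\le c\|\sum y_i\|$ for all finite families in $F_+$. Otherwise the Riesz decomposition property would make
$$y\mapsto\sup\Bigl\{\sum\|y_i\|:y_i\ge0,\ \sum y_i=|y|\Bigr\}$$
an equivalent $AL$-norm (cf. [16]). Hence there are a partition of $\mathbb N$ into finite sets $N_k$ and vectors $y_n>0$ with
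$$\Bigl\|\sum_{n\in N_k}y_n\Bigr\|\le2^{-k},\qquad\sum_{n\in N_k}\|y_n\|\ge k.$$
Put $a_n=\|y_n\|/k$ for $n\in N_k$, and define
$$\phi(x)=-\sum_k\sum_{n\in N_k}\min(1,x_n/a_n)\,y_n\qquad(x\in\ell^1_+).$$
The series converges uniformly, so $\phi$ is continuous and convex.

Since $\sum a_n=\infty$, each $x\in\ell^1_+$ has $x_n<a_n$ for infinitely many $n$. For these $n$, a subgradient $f$ at $x$ would satisfy $f(e_n)\le-y_n/a_n$, so that $\|f(e_n)\|\ge k$ when $n\in N_k$. This contradicts the continuity of $f$. ∎

**Theorem 10.** *$F$ has an order-unit if and only if $D(\phi^*)\neq\emptyset$ for every $F$-valued convex operator which is continuous on a closed convex subset of a Banach space.*

*Proof.* An order-unit is sufficient by [15, Proposition 1]. Conversely, assume the stated property. Then $F$ is injective by Theorem 5.

Every null sequence $(u_n)$ in $F_+$ is order bounded. Indeed, $\phi(x)=-\sum2^nx_nu_n$ is continuous and affine on the compact set $\{x\in\ell^1_+:\sum2^nx_n\le1\}$. If $f+b$ is a continuous affine minorant, evaluation at $2^{-n}e_n$ gives
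$$u_n\le|b|+\sum_k2^{-k}|f(e_k)|.$$

It follows that the finite suprema of elements of $B_F\cap F_+$ are norm bounded. Otherwise, choose for each $k$ a finite family whose supremum has norm at least $k^2$, and divide it by $k$. Together these families would form a null sequence which is not order bounded.

The finite suprema form an upward directed set. Its image under $J$ therefore has an upper bound $z\in Z$, obtained coordinatewise. Then $Pz$ majorizes $B_F$ and is an order-unit. ∎

## 7. The Spaces $\ell^p$

We now fix the domain as well as the range.

**Theorem 11.** *Let $1\le p,q\le\infty$. A continuous convex $\phi:\ell^p_+\to\ell^q$ with $\phi^*\equiv\infty$ exists if and only if*
$$1<q<\infty,\qquad p\le q,\qquad(p,q)\ne(2,2).$$

Primes denote conjugate exponents. We need an inequality underlying Maurey's factorization theorem [13]. Let $1<r\le2$ and $a<\infty$, with $r<a$ or $r=a=2$. Then every linear $W:\ell^a_n\to\ell^1_n$ satisfies
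$$\Bigl\|\Bigl(\sum_k|Wz_k|^r\Bigr)^{1/r}\Bigr\|_1\le C_{r,a}\|W\|\Bigl(\sum_k\|z_k\|_a^r\Bigr)^{1/r}.\tag{3}$$
Indeed, the left side is a constant multiple of $\mathbb E\|W\sum\theta_kz_k\|_1$, where the $\theta_k$ are independent standard symmetric $r$-stable variables, and $\ell^a$ has stable type $r$ [9, Chapter 9].

For the diagonal examples we use the following operators. The truncation in the proof is that of [12].

**Lemma 12.** *Let $1<p<\infty$, $p\ne2$. There is $C$ such that for every $R>0$ there are finite probability spaces $X,Y$ and a linear $V:L^p(X)\to L^p(Y)$ with*

(i) *$\|(Vx)^+\|_p\le C\|x\|_p$ for $x\ge0$;*

(ii) *$\mathbb E\,Vx=0$ for all $x$;*

(iii) *$\|1_BV\|\ge R$ whenever $B\subseteq Y$ has measure at least $1/2$.*

*Proof.* First let $p<2$. Give $X=\{1,\dots,m\}$ and $Y=X^n$ their uniform measures, and put
$$Vx(\omega)=\sum_{k=1}^nk^{-1/p}\bigl(\mathbb Ex-x(\omega_k)\bigr).$$
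Then (ii) holds and $V1=0$.

For $x\ge0$ with $\|x\|_p=1$, let $x_k=x\,1_{\{x^p\le k\}}$. Then
$$Vx(\omega)\le\sum_kk^{-1/p}\bigl(\mathbb Ex_k-x_k(\omega_k)\bigr)+\sum_kk^{-1/p}\,\mathbb E(x-x_k).$$
By independence, the squared $L^2$-norm of the first sum is at most
$$\mathbb E\Bigl(x^2\sum_{k\ge\max(1,x^p)}k^{-2/p}\Bigr)\le C_p\,\mathbb Ex^p=C_p.$$
The second sum is at most $\mathbb E\bigl(x\sum_{1\le k<x^p}k^{-1/p}\bigr)\le p'\,\mathbb Ex^p=p'$. This proves (i).

Consider the unit vectors $d_i=m^{1/p}1_{\{i\}}$, and put $U_i(\omega)=\sum_kk^{-1/p}d_i(\omega_k)$. At every $\omega$,
$$\frac1m\sum_iU_i(\omega)^p\ge H_n:=\sum_{k=1}^n\frac1k.$$
So for $B$ as in (iii), some $i$ has $\|1_BU_i\|_p^p\ge H_n/2$. Choose $n$ with $(H_n/2)^{1/p}\ge R+1$. Then choose $m$ so large that the constant $Vd_i+U_i=m^{-1/p'}\sum_kk^{-1/p}$ is at most $1$. We get $\|1_BVd_i\|_p\ge R$, proving (iii). By symmetry, $\|Vd_i\|_p\ge R$ for every $i$.

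For $p>2$, take the adjoint $V^*$ of the operator just constructed for $p'$, with the roles of $X$ and $Y$ exchanged. Condition (i) says that $\langle Vx,y\rangle\le C\|x\|\|y\|$ for $x,y\ge0$, so it passes to the adjoint. Condition (ii) follows from $V1=0$. Finally, if $i\in B\subseteq X$, the adjoint of $1_BV^*$ maps $d_i$ to $Vd_i$, so $\|1_BV^*\|\ge R$. ∎

*Proof of Theorem 11.* We first construct the examples.

*The case $p<q<\infty$.* Imitating [15], let $\phi(x)=(-x_n^{p/q})_n$. It is convex, and $\|\phi(x)-\phi(x')\|_q^q\le\|x-x'\|_p^p$. A continuous affine minorant $T+b$, tested at $te_n$, would satisfy $b_n\le t\|T\|-t^{p/q}$ for all $n$ and all $t>0$. For small $t$ the right side is negative, contradicting $b\in\ell^q$.

*The case $1<p=q<\infty$, $p\ne2$.* With $V$ from Lemma 12, let $\psi_R(x)=(Vx)\vee(-R)$ on $L^p_+(X)$. This operator is continuous and convex. By (i) and (ii), $\mathbb E(Vx)^-=\mathbb E(Vx)^+\le C\|x\|_p$. Hence
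$$\|\psi_R(x)\|_p\le C\|x\|_p+R^{1/p'}(C\|x\|_p)^{1/p}.\tag{4}$$

We claim that every affine minorant $S+b$ of $\psi_R$ satisfies
$$\max(\|S\|,\|b\|_p)\ge(R-2C)/4.\tag{5}$$
Let $B=\{b\ge-R/2\}$. If $B$ has measure less than $1/2$, then $\|b\|_p\ge R/4$.

Otherwise, take $\omega\in B$ and $x\ge0$ with $Vx(\omega)<0$, and choose $t>0$ with $tVx(\omega)=-R$. Then $tSx(\omega)\le-R-b(\omega)\le-R/2$. Thus $1_B(Vx)^-\le2|Sx|$ for all $x\ge0$. Splitting a general vector into its positive and negative parts and using (i) and (iii), we find $R\le2C+4\|S\|$. This proves (5).

Fix $\theta\in(1/p',1)$, and let $X_n,Y_n$ be the spaces belonging to $R=2^n$. The $\ell^p$-sums of the $L^p(X_n)$ and of the $L^p(Y_n)$ are both lattice isometric to $\ell^p$. Define
$$\phi((x_n)_n)=\bigl(2^{-n\theta}\psi_{2^n}(x_n)\bigr)_n.$$
By (4), the series of blocks converges uniformly on bounded sets, so $\phi$ is continuous and convex. A continuous affine minorant, compressed to the $n$th blocks, would give a minorant of $\psi_{2^n}$ with $\max(\|S\|,\|b\|_p)=O(2^{n\theta})$. This contradicts (5).

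*The remaining cases.* For $q=1,\infty$, Theorem 5 excludes an example. For $p=\infty$, a continuous convex operator has subgradients at the interior points of the cone [18]. So let $1<q<p<\infty$ or $p=q=2$, and let $\phi:\ell^p_+\to\ell^q$ be continuous and convex. After rescaling, $\|\phi(x)\|_q\le1$ for $x\ge0$ with $\|x\|_p\le4$.

Let $\phi_n:\mathbb R^n_+\to\mathbb R^n$ be the compression of $\phi$ to the first $n$ coordinates. It suffices to find affine minorants $T_n+b_n$ of $\phi_n$ with $\|T_n\|,\|b_n\|_q\le K$, where $K$ is independent of $n$. Along a subsequence, their entries then converge to those of a continuous affine map $\ell^p\to\ell^q$. This map minorizes $\phi$ at finitely supported vectors, and hence everywhere by continuity.

Fix $n$. The pairs $(T,b)$ defining minorants of $\phi_n$ form a closed convex set $\mathscr H$. For the norm $\max(\|T\|,\|b\|_q)$, every functional of norm at most one can be written as
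$$\Theta(T,b)=\sum_kc_k\langle Tx_k,y_k\rangle+\langle b,y\rangle,$$
where the sum is finite, $c_k\ge0$, $\sum c_k\le1$, and $\|x_k\|_p,\|y_k\|_{q'},\|y\|_{q'}\le1$. By separation, it suffices to find for each $\Theta$ a pair in $\mathscr H$ with $\Theta(T,b)\le K$.

Suppose first that $q\le2$. Choose a strictly positive $\mu$ with $\|\mu\|_{q'}\le1$ and
$$3\mu\ge|y|+\Bigl(\sum_kc_k|y_k|^{q'}\Bigr)^{1/q'}.$$
For $F=\ell^q_n$ we have $M=\ell^1_n$, and $J_\mu$ is multiplication by $\mu$, an order isomorphism. By convexity, Lemma 3 applies to $\phi_n$ with $x_0=0$, $A$ the positive part of the unit ball, $R=N=\delta=1$, and $\varepsilon=\beta=2$. It gives $(T,b)\in\mathscr H$ with
$$\|\mu\cdot Tx\|_1\le14\|x\|_p,\qquad\|\mu\cdot b\|_1\le3.$$
Hölder's inequality in $k$, followed by (3) with $(r,a)=(q,p)$, yields
$$\Theta(T,b)\le3\Bigl\|\Bigl(\sum_kc_k|\mu\cdot Tx_k|^q\Bigr)^{1/q}\Bigr\|_1+9\le42\,C_{q,p}+9.$$

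Now suppose $q>2$, so that $1<p'<q'<2$. Choose a strictly positive $u\ge(\sum c_k|x_k|^p)^{1/p}$ with $\|u\|_p\le2$. Let $T$ be a subgradient of $\phi_n$ at the interior point $u$, and put $b=\phi_n(u)-Tu$. Then $(T,b)\in\mathscr H$. The inequalities
$$Tx\le\phi_n(u+x)-\phi_n(u),\qquad\phi_n(u)-\phi_n(0)\le Tu\le\phi_n(2u)-\phi_n(u)$$
give $\|(Tx)^+\|_q\le\|x\|_p$ for $x\ge0$, as well as $\|Tu\|_q\le4$ and $\|b\|_q\le5$.

For $w\ge0$, duality gives $\|(T^*w)^+\|_{p'}\le\|w\|_{q'}$, whence
$$\|u\cdot T^*w\|_1=2\langle u,(T^*w)^+\rangle-\langle Tu,w\rangle\le8\|w\|_{q'}.$$
So $w\mapsto u\cdot T^*w$ has norm at most $16$ from $\ell^{q'}_n$ to $\ell^1_n$. Hölder's inequality and (3) with $(r,a)=(p',q')$ yield
$$\Theta(T,b)\le\Bigl\|\Bigl(\sum_kc_k|u\cdot T^*y_k|^{p'}\Bigr)^{1/p'}\Bigr\|_1+5\le16\,C_{p',q'}+5.\qquad∎$$

## 6 and 7 Compared: Conclusion

For continuous convex operators into order-complete Banach lattices, three questions with the same affirmative answer in $\mathbb R$ lead to three different classes. Affine minorants on all closed convex domains require an order-unit. On closed generating domains they require injectivity. Subgradients on closed generating domains require an $AL$-space, up to lattice isomorphism. The lattice $\ell^\infty(\ell^1)$ belongs to the second class and to neither of the others.

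The set $\Gamma$ in Theorems 5 and 8 depends on $F$ and may be uncountable; we have not tried to minimize it. For $F=\ell^q$ with $1<q<\infty$, Theorem 11 gives an operator with $\phi^*\equiv\infty$ already on $\ell^1_+(\mathbb N)$.

## References

1. J. M. Borwein, Continuity and differentiability properties of convex operators, *Proc. London Math. Soc.* (3) **44** (1982), 420–444.
2. A. Brøndsted and R. T. Rockafellar, On the subdifferentiability of convex functions, *Proc. Amer. Math. Soc.* **16** (1965), 605–611.
3. K. Donner, "Extension of Positive Operators and Korovkin Theorems," Lecture Notes in Mathematics, Vol. 904, Springer-Verlag, Berlin, 1982.
4. D. Gale, A geometric duality theorem with economic applications, *Rev. Econom. Stud.* **34** (1967), 19–24.
5. R. Haydon, Injective Banach lattices, *Math. Z.* **156** (1977), 19–47.
6. E.-Ch. Henkel, $\varepsilon k^0$-subdifferentials of convex functions, *Z. Anal. Anwendungen* **15** (1996), 999–1013.
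7. A. G. Kusraev and S. S. Kutateladze, "Subdifferentials: Theory and Applications," Kluwer, Dordrecht, 1995.
8. A. G. Kusraev and S. S. Kutateladze, Geometric characterization of preduals of injective Banach lattices, arXiv:1910.08299.
9. M. Ledoux and M. Talagrand, "Probability in Banach Spaces," Springer-Verlag, Berlin, 1991.
10. J. Lindenstrauss and L. Tzafriri, On the isomorphic classification of injective Banach lattices, *Adv. in Math. Suppl. Stud.* **7B** (1981), 489–498.
11. H. P. Lotz, Extensions and liftings of positive linear mappings on Banach lattices, *Trans. Amer. Math. Soc.* **211** (1975), 85–100.
12. J. Marcinkiewicz and A. Zygmund, Sur les fonctions indépendantes, *Fund. Math.* **29** (1937), 60–90.
13. B. Maurey, Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$, *Astérisque* **11** (1974).
14. D. Noll, Continuous affine support mappings for convex operators, *J. Funct. Anal.* **76** (1988), 411–431.
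15. D. Noll, A unified approach to duality in convex programming, *J. Math. Anal. Appl.* **161** (1991), 508–521.
16. H. H. Schaefer, "Banach Lattices and Positive Operators," Springer-Verlag, Berlin, 1974.
17. V. Strassen, The existence of probability measures with given marginals, *Ann. Math. Statist.* **36** (1965), 423–439.
18. M. Valadier, Sous-différentiabilité de fonctions convexes à valeurs dans un espace vectoriel ordonné, *Math. Scand.* **30** (1972), 65–74.
19. J. Zowe, Sandwich theorems for convex operators with values in an ordered vector space, *J. Math. Anal. Appl.* **66** (1978), 282–296.
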